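# Long-Step Path-Following for Entropy Minimization: Sharp Lower Bounds and a Separation of the Quantum and Classical Cases

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the long-step algorithm of Faybusovich and Zhou on entropy minimization problems. On every non-polyhedral symmetric cone of rank $r$, multiplying the barrier parameter by $1+\theta$ can force $c\,r\theta^2/(1+\theta)-1$ Newton steps, however the nonnegative step lengths are chosen. This matches their upper bound up to absolute constants. Their bound for a whole run is attained as well if $r\ge3$, the quantity $r\theta^2/(1+\theta)$ exceeds a constant, and the required accuracy is high enough. For classical entropy in $r$ variables, exact line search needs at most $C_r(\ln(2+\theta))^{2^{r+2}}$ steps per update, independently of the data. Thus, at fixed rank, the worst-case cost of an update is linear in $\theta$ if and only if the cone is not polyhedral.

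**Keywords** Quantum entropy · Symmetric cones · Long-step methods · Lower complexity bounds

## 1 Introduction

This paper concerns the problem

$$f(x)=\langle C,x\rangle+\operatorname{tr}(x\ln x)\to\min,\qquad x\in\mathcal A\cap\overline\Omega,\tag{1}$$

where $\Omega$ is a symmetric cone of rank $r$ and $\mathcal A$ is an affine subspace. It is the main application of the long-step algorithm of Faybusovich and Zhou [7], who extended the analysis of [5, 9]. They show that multiplying the barrier parameter by $1+\theta$ costs $O(1+\Phi)$ Newton steps, where

$$\Phi=\frac{r\theta^2}{1+\theta}.$$

Their experiments, with $\theta=10$, a line search and $r\le150$, never take more than 32 steps in total. One might therefore expect the line search, or the special form of the entropy, to yield a better estimate.

We show that neither does when $\Omega$ is non-polyhedral: the estimate is sharp for every rule for choosing step lengths (Theorems 5.1 and 5.2). Linear growth in $\theta$ already occurs for a single qubit. On the orthant, which is the only polyhedral symmetric cone, we prove that exact line search has cost polylogarithmic in $\theta$ for each fixed $r$ (Theorem 5.3).

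The closest earlier results known to us are the following. M. Wright [14] explains why the full Newton step after an update is usually infeasible. S. Wright and Jarre [15] show that this Newton direction behaves better for a linear objective than for a nonlinear one. In linear programming with $n$ inequalities, Powell [12] obtained a lower bound of order $n$ for Karmarkar's algorithm on a discretized circle, and Todd and Ye [13] one of order $n^{1/3}$ for long-step primal-dual methods. The exponential bounds of [1] rule out strong polynomiality. None of these results decides whether the estimates of [7] are sharp.

Our example borrows two ideas: stalling along a curved boundary [10, 12], and repeating a constraint to displace the central path [3].

Section 2 fixes notation and recalls the upper bounds. Section 3 constructs the quantum example, and Section 4 studies Newton steps for classical entropy. The complexity estimates are proved in Section 5.

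## 2 Jordan-algebraic setting and the algorithm

Let $V$ be the Euclidean Jordan algebra of $\Omega$, with $\langle x,y\rangle=\operatorname{tr}(xy)$; see [4]. Fix a Jordan frame $c_1,\dots,c_r$. If all Peirce spaces $V_{ij}$, $i<j$, vanish, then $\Omega$ is an orthant. Otherwise $\Omega$ is non-polyhedral and, after renumbering, there is $w\in V_{12}$ with $w^2=c_1+c_2$ [4, Chapter IV]. The elements $c_1,c_2,w$ then span a copy of the algebra of real symmetric $2\times2$ matrices.

We assume that $\mathcal F=\mathcal A\cap\Omega$ is nonempty and bounded, and write $f^*$ for the optimal value of (1). The function

$$F_\beta(x)=\beta f(x)-\ln\det x$$

is self-concordant [6, 7]. For its restriction to $\mathcal F$, let $x(\beta)$ be the minimizer, $\|\cdot\|_x$ the Hessian norm, $p_\beta(x)$ the Newton direction, and $\delta_\beta(x)=\|p_\beta(x)\|_x$. We call $x$ *$\beta$-centered* if $\delta_\beta(x)\le1/3$.

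An outer iteration starts from a $\beta$-centered point and sets $\beta'=(1+\theta)\beta$. It then makes Newton steps

$$x^+=x+t\,p_{\beta'}(x)\in\mathcal F,\qquad t\ge0,\tag{2}$$

until the point is $\beta'$-centered. The algorithm starts at $\beta_0$ and stops when $\beta\ge4r/\epsilon$. Our lower bounds allow all steps (2), even those that increase $F_{\beta'}$. *Exact line search* chooses $t$ to minimize $F_{\beta'}(x^+)$.

**Proposition 2.1** *The function $f(x(\beta))$ is nonincreasing in $\beta$. If $x$ is $\beta$-centered, then*

$$f(x)-f^*\le\frac{4r}\beta,\qquad F_{\beta'}(x)-F_{\beta'}(x(\beta'))\le\frac13+\frac52\theta\sqrt r+\Phi .$$

*At a point that is not $\beta'$-centered, the step $t=1/(1+\delta_{\beta'})$ decreases $F_{\beta'}$ by at least $1/22$, and hence so does exact line search.*

See [7, Corollary 4.1 and the proofs of Theorems 5.1, 5.2]. Since $\theta\sqrt r\le\frac12+2\Phi$, either rule needs at most

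$$35+132\,\Phi\tag{3}$$

steps per outer iteration.

**Proposition 2.2** *If $x$ is $\beta$-centered, then $\|x-x(\beta)\|_x\le1/2$. If $x\in\mathcal A$ and $s=\|x-x(\beta)\|_{x(\beta)}<1$, then $x\in\mathcal F$ and $\delta_\beta(x)\le s/(1-s)^2$.*

The first assertion follows from [11, Theorem 4.1.13]. The second follows by integrating the Hessian bounds in [7, Proposition 3.1].

## 3 Properties of a quantum entropy problem

Let $\Omega$ be non-polyhedral and let $T\ge2$. For a large absolute constant $K\ge8$, put

$$k=r-2,\quad \Lambda=(rT)^K,\quad R=4\ln\Lambda,\quad \eta=\Lambda^{-4},\quad\kappa=\Lambda^{-1/4},\quad\beta_*=\Lambda/R .$$

Whenever we discuss this example, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute and independent of $K$. Since $r\kappa\le4^{-K/8}$, terms $O(r\kappa)$ can be made as small as needed.

Consider (1) with

$$C=Rc_2,\qquad \mathcal A=\{(1-y)c_1+yc_2+zw+\eta z(c_3+\dots+c_r):\ y,z\in\mathbb R\}.\tag{4}$$

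Put $d=y-y^2-z^2$. Then $\mathcal F$ is the half-disk $d>0$, $z>0$. If $k=0$, it is the whole disk, and all terms containing $k$ below are absent.

We consider only $\beta\in[\beta_*,T\beta_*]$ and write

$$b=\beta R\in[\Lambda,\Lambda^{9/8}],\qquad D=bd,\qquad Z=\sqrt b\,z,\qquad Z_*=\sqrt{k/2}.$$

The eigenvalues of $x$ are $\mu$, $1-\mu$ and $k$ copies of $\eta z$, where $\mu(1-\mu)=d$. Hence

$$f=Ry+S(d)+e(z),\qquad S(d)=\mu\ln\mu+(1-\mu)\ln(1-\mu),\qquad e(z)=k\eta z\ln(\eta z).$$

Differentiation gives

$$\ell(d):=-S'(d)=\frac{\ln((1-\mu)/\mu)}{1-2\mu}=\int_0^\infty\frac{ds}{d+s+s^2}.$$

The denominator in the integral lies between $\max(d+s,s^2)$ and $(d+s)(1+s)$. Consequently,

$$\ln(1/d)\le\ell\le\ln(1/d)+2,\qquad 0<S''\le1/d.\tag{5}$$

Up to a constant, $F_\beta=by+\varphi(d)+\psi(z)$, where $\varphi=\beta S-\ln d$ and $\psi=\beta e-k\ln z$. Since $b\eta\le\Lambda^{-2}$,

$$\beta|e|\le\kappa,\qquad z\psi'=-k(1+O(\kappa)),\qquad 0\le z^2\psi''\le2k.\tag{6}$$

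Put $a=-\varphi'=1/d+\beta\ell$ and $\alpha=\varphi''$. By (5), $\ell\le R/2+\ln(1/D)$, and

$$1\le ad\le2+D/2,\qquad 1\le\alpha d^2\le1+D/R,\qquad\alpha\le a^2.\tag{7}$$

Let $(p_y,p_z)$ be the Newton direction, and set

$$q=(1-2y)p_y-2zp_z,\quad\lambda=a-\alpha q,\quad G=\frac{\psi'+2z\lambda}{\sqrt b},\quad h=\frac{\psi''+2a}{b}.$$

The Hessian of $F_\beta$ is $\alpha\nabla d\,\nabla d^{\mathsf T}+2aI+\operatorname{diag}(0,\psi'')$. Thus the Newton equations and the decrement are

$$\lambda(1-2y)=b+2ap_y,\qquad\sqrt b\,p_z=-G/h,\qquad \delta_\beta^2=\alpha q^2+2ap_y^2+G^2/h.\tag{8}$$

**Proposition 3.1** *At every point of $\mathcal F$ with $y\le\Lambda^{-3/4}$, we have $\lambda=b(1+O(\kappa))$ and*

$$G=2Z(1+O(\kappa))-\frac kZ(1+O(\kappa)),\qquad\frac ab\asymp1+\frac1D,\qquad bq\le\frac{D(2-D/4)}{\alpha d^2}.$$

*Proof.* Eliminating $p_y$ from (8) gives

$$\lambda(1-2y)^2=b(1-2y)+2aq+4azp_z.$$

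Note that $d\le y$ and $z^2\le y$. By (7), $ad\lesssim b\Lambda^{-3/4}$. Since $b\Lambda^{-3/2}\le\kappa$,

$$|aq|=\frac{a|a-\lambda|}{\alpha}\le(ad)^2+ad^2|\lambda|\lesssim\kappa(b+|\lambda|).$$

By (6) and (8),

$$|4azp_z|\le2|z\psi'|+4z^2|\lambda|\lesssim\kappa(b+|\lambda|).$$

This proves the estimate for $\lambda$, and the estimate for $G$ follows from (6).

Next, $a/b=1/D+\ell/R$, and $\ell/R\ge3/16$ by (5). Together with (7), this gives the estimate for $a/b$. Finally, $bq=D(ad-\lambda d)/(\alpha d^2)$, where $ad\le2+D/2$ and $\lambda d\ge3D/4$. □

**Proposition 3.2** *Every $\beta$-centered point satisfies*

$$by\le9r,\qquad|Z-Z_*|\le\tfrac12,\qquad f(x)-f^*\ge\frac1{5\beta}.$$

*If $r\ge3$, every $\beta$-centered point has $Z\gtrsim\sqrt r$. If $r=2$, some $\beta$-centered point does.*

*Proof.* The point $y=z=0$ shows that $\beta f^*\le\kappa$. Integrating (5) and using $d\le y$ gives $S(d)\ge-y(\ln(1/y)+3)$. Since $\ln(2b)+3\le R/2$,

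$$\beta(f(x)-f^*)\ge by/2-2\kappa\qquad\text{whenever }by\ge1/2.\tag{9}$$

Proposition 2.1 now yields $by\le9r$, so Proposition 3.1 applies.

By (7) and (8), $(a-\lambda)^2\le\alpha\delta_\beta^2\le a^2/9$. Hence $a\le3\lambda/2\le2b$ and $by\ge D\ge1/2$. The bound on $f(x)-f^*$ follows from (9).

Furthermore, $h\le2k/Z^2+4$ and $|G|\le\sqrt h/3$. For $k=0$ this gives $|Z|\le1/2$. For $k\ge1$, multiply by $Z$ and use $Z^2\le9r$ to obtain

$$2|Z^2-Z_*^2|\le\tfrac23(Z+Z_*)+O(r\kappa).$$

Since $Z_*\ge1/\sqrt2$, we get $|Z-Z_*|\le1/2$ and $Z\ge Z_*/4\gtrsim\sqrt r$.

If $k=0$, then $x(\beta)$ has $z=0$ by symmetry. Changing $z$ to $1/(20\sqrt b)$ is a displacement of norm $\sqrt{2a}\,z\le1/10$. By Proposition 2.2 the new point is $\beta$-centered, and it has $Z=1/20$. □

A straight step moves toward the curved boundary by the square of its tangential length. The next lemma converts this loss into a bound on the number of steps.

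**Lemma 3.1** *Let $A,R\ge1$ and $L>0$. Suppose that $D_0,\dots,D_N\ge0$ and $\sigma_0,\dots,\sigma_{N-1}\ge0$ satisfy $\sum\sigma_j=1$, $\ln(1+D_0)\le R/(8A)$ and*

$$D_{j+1}\le D_j+\sigma_j\Big(A-\frac{D_j^2}{A(1+D_j/R)}\Big)-\sigma_j^2L^2.\tag{10}$$

*Then $N\ge L^2/(65^2A^3)$.*

*Proof.* Define $\chi$ by $\chi(0)=0$ and

$$\chi'(D)=\frac1{(8A+D)^2}+\frac1{R(8A+D)}.$$

This function is concave, $0<\chi'\le1$, and $\chi(D_0)\le1/(4A)$. Moreover,

$$\chi'(D)\Big(\frac{D^2}{1+D/R}+64A^2\Big)\ge\frac{D^2+64A^2}{(8A+D)^2}\ge\frac12.$$

By concavity and (10),

$$\chi(D_{j+1})-\chi(D_j)\le-\frac{\sigma_j}{2A}+\chi'(D_j)(65A\sigma_j-\sigma_j^2L^2)\le-\frac{\sigma_j}{2A}+\frac{(65A)^2}{4L^2}.$$

Summation gives $1/(4A)\le N(65A)^2/(4L^2)$. □

## 4 Properties of Newton steps for classical entropy

Let $\Omega=\mathbb R^r_{++}$, and consider one outer iteration with exact line search. For the orthant, implicit constants may depend on $r$ and on nothing else.

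The method is invariant under scaling of the variables, so we scale them to make $x(\beta')=\mathbf 1$. Subtract from $F_{\beta'}$ its tangent affine function at $\mathbf 1$, which is constant on $\mathcal A$. The result is

$$F(x)=\sum_iF_i(x_i),\qquad F_i(s)=\beta_i(s\ln s-s+1)+\omega(s),\qquad\omega(s)=s-1-\ln s,$$

with certain $\beta_i>0$. Put $\Delta=1+4r\theta$ and $\Gamma=C_0(2+\theta)\ge10\Delta$, where $C_0=C_0(r)$ is large. By Proposition 2.1, all iterates satisfy $F\le\Delta$, and hence $x_i\le\Gamma$.

The Bregman distance of $F$ is

$$B(v,x)=F(v)-F(x)-\langle\nabla F(x),v-x\rangle=\sum_i\big[\beta_iv_i\,\omega(x_i/v_i)+\omega(v_i/x_i)\big].\tag{11}$$

For a step $x^+=x+tp$ with decrement $\delta$, write

$$\gamma=F(x)-F(x^+),\qquad\rho_i=\frac{x_i^+}{x_i},\qquad E_i=\beta_i\omega(\rho_i)+\frac{(\rho_i-1)^2}{\rho_ix_i}\ge0 .$$

**Lemma 4.1** *Every step has the following properties.*

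(i) *$B(x,x^+)=\gamma\ge\min(t,\frac12)\,\delta^2/4$, and $\rho_i\ge1/\Gamma$ for all $i$.*

(ii) *If $t<1/4$, then some $\rho_i<1/2$. In this case $\gamma\ge1/(16t)$ and $\sum_i\omega(\rho_i)\le24rt\gamma\ln\Gamma$.*

(iii) *For every $v\in\mathcal F$,*

$$B(v,x^+)=(1-t)B(v,x)+t\,(F(v)-F(x))+\langle v,E\rangle-\sum_i\omega(\rho_i).$$

*Proof.* (i) Exact line search gives $\langle\nabla F(x^+),p\rangle=0$, so $B(x,x^+)=\gamma$. Hence $\omega(1/\rho_i)\le\Delta$ and $\rho_i\ge1/\Gamma$.

Let $\phi(s)=F(x+sp)$. Then $\phi'(0)=-\delta^2$, and $\phi''(s)\le4\delta^2$ whenever $x+sp\ge x/2$. The last condition holds for $s\le t/2$. Evaluating $\phi$ at $s=\min(t/2,1/4)$ gives the bound on $\gamma$.

(ii) If all $\rho_i\ge1/2$, then $\delta^2=\phi'(t)-\phi'(0)\le4t\delta^2$, contrary to $t<1/4$. Since $|\rho_i-1|\le t\delta$, it follows that $t\delta>1/2$. By (i), $\gamma\ge\delta/8\ge1/(16t)$. Therefore

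$$\omega(\rho_i)\le t\delta+\ln\Gamma\le8t\gamma+16t\gamma\ln\Gamma .$$

(iii) Substitution in (11) gives

$$B(v,x^+)-B(v,x)-\langle v,E\rangle+\sum_i\omega(\rho_i)=\sum_i(\rho_i-1)\Big(\beta_i+\frac1{x_i}\Big)(x_i-v_i).$$

The right-hand side is $t\langle\nabla^2F(x)p,x-v\rangle$. By the Newton equation it equals $t\langle\nabla F(x),v-x\rangle$, which is $t(F(v)-F(x)-B(v,x))$. □

The inequality $F\le\Delta$ allows coordinates as small as $e^{-\Delta}$. The iterates stay much farther from the boundary. To show this we use the determinantal formula for weighted projections (compare [2]), and we remove the dependence on the data by finding a gap among the minors.

**Lemma 4.2** *There is $\xi\in(0,\Gamma^{-8}]$ with $\ln(1/\xi)\lesssim\ln\Gamma$ such that all coordinates of all iterates are at least $\xi^2$.*

*Proof.* If $\beta_i\le\Gamma$, put $s_i=x_i$. Otherwise put $s_i=\sqrt{\beta_i}(x_i-1)$. Write $F_i(x_i)=G_i(s_i)$. In the second case $F\le\Delta$ forces $x_i\in[\frac12,2]$, so that $G_i''\in[\frac12,3]$, $s_i^2\le4\Delta$ and $|G_i'|\le3|s_i|$.

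Describe $\mathcal A$ by $Us=u_0$, where $U=(u_1,\dots,u_r)$ has $m\ge1$ orthonormal rows. Define $\xi_0=\Gamma^{-8}$ and $\xi_{l+1}=\xi_l^{12r}$. The intervals $(\xi_l^{6r},\xi_l^{1/2})$ are disjoint. Hence, for some $l\le2^{r+1}$, the corresponding interval contains the absolute value of no $m\times m$ minor of $(u_0,U)$. Take $\xi=\xi_l$.

Consider a point with $F\le\Delta$ and all $x_i\ge\xi^2$. Put $w_i=1/G_i''$ and $g_i=G_i'+s_iG_i''$. When $\beta_i\le\Gamma$, these are $x_i^2/(1+\beta_ix_i)$ and $\beta_i\ln x_i+\beta_i+1$. Thus for every $i$,

$$\xi^5\le w_i\le\xi^{-1},\qquad s_i^2\le2\Gamma^2w_i,\qquad|g_i|\le4\Gamma\ln(1/\xi).\tag{12}$$

With $W=\operatorname{diag}(w_i)$ and $Q=UWU^{\mathsf T}$, the Newton direction in the variables $s$ is

$$s+W(U^{\mathsf T}\nu-g),\qquad\nu=Q^{-1}(UWg-u_0).$$

For $J\subset\{1,\dots,r\}$ with $|J|=m-1$, let $[J,j]=\det(U_J,u_j)$ and $w_J=\prod_{i\in J}w_i$. Set $w_0=1$. The Cauchy–Binet formula gives $\det Q=\sum_{|I|=m}w_I(\det U_I)^2$ and

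$$w_j\,u_i^{\mathsf T}Q^{-1}u_j=\sum_J[J,i]\,\frac{w_jw_J[J,j]}{\det Q},\qquad1\le i\le r,\quad0\le j\le r.\tag{13}$$

Here $|[J,i]|\le1$, and

$$w_jw_J\le\xi^{-6r}\det Q,\qquad w_jw_J[J,j]^2\le2r\Gamma^2\det Q.$$

The first inequality follows from (12). For $j\ge1$, the left side of the second is zero or a term of $\det Q$. For $j=0$, use $u_0=\sum s_iu_i$, the Cauchy–Schwarz inequality and (12).

Apply the first inequality when $|[J,j]|\le\xi^{6r}$, and the second when $|[J,j]|\ge\xi^{1/2}$. It follows that (13) is $O(\Gamma^2\xi^{-1/2})$. Therefore

$$\|U^{\mathsf T}\nu-g\|_\infty\lesssim\Gamma^3\xi^{-1/2}\ln(1/\xi)\le\xi^{-7/8}\ln(1/\xi).$$

For large $C_0$ this norm is at most $1/\xi$. A coordinate with $x_i\le\xi$ has $s_i=x_i$ and $w_i\le x_i^2$, so $p_i\ge x_i-x_i^2/\xi\ge0$. A coordinate with $x_i>\xi$ has $x_i^+\ge\xi/\Gamma\ge\xi^2$ by Lemma 4.1(i). Thus each step preserves the bound.

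It remains to check the starting point. For $\hat x=x(\beta)$, optimality and convexity give

$$\sum_i(1/\hat x_i-1)\le\beta\big(f(x(\beta'))-f(x(\beta))\big)\le0.$$

Hence $\hat x_i\ge1/r$. By Proposition 2.2, the starting point has $x_i\ge2/(3r)\ge\xi^2$. □

Put $H=\lceil\ln(1/\xi)\rceil$. For a large integer $C_1=C_1(r)$, on which implicit constants will not depend until Section 5, define

$$n_0=1,\qquad n_{j+1}=C_1Hn_j^2,\qquad n=n_r=(C_1H)^{2^r-1},\qquad t_*=\frac1{C_1Hn^2}.$$

**Proposition 4.1** *Among any $n$ consecutive steps, at least one has $t>t_*$.*

*Proof.* Suppose that some run of $n$ steps has $t\le t_*$ throughout. Call a coordinate *steady* on a run if its largest value there is at most twice its smallest. We show that every subrun of $N=n_{j+1}$ steps contains a subrun of $N'=n_j$ steps with at least one more steady coordinate. After $r$ repetitions we obtain a step on which all coordinates are steady, contrary to Lemma 4.1(ii).

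Let $x^0,\dots,x^N$ be the iterates of the subrun, and give index $m$ to the step from $x^m$ to $x^{m+1}$. For $m\ge1$ put

$$M_m=\max_{0\le l\le m}B(x^l,x^m).$$

By Lemma 4.1, $M_m\ge\gamma_{m-1}\ge C_1H/16$. For $l\le m$ we have $F(x^l)\ge F(x^m)$, so the same lemma gives

$$B(x^l,x^{m+1})\ge B(x^l,x^m)+\langle x^l,E^m\rangle-t_*M_m-24rHt_*M_{m+1}.\tag{14}$$

Taking the maximum over $l$, we find that $\ln M_m+\tau m$ is nondecreasing, where $\tau=26rHt_*\le n^{-2}$. In particular, $M_m\le2M_{m'}$ for $m\le m'$.

We next show that the entropy terms in (11) contribute little to $M_m$. Let $l$ attain the maximum in $M_m$. For $s\ge\xi^3$ we have $\omega(s)\lesssim H(\sqrt s-1)^2$, and a step changes $\sqrt{\beta_ix_i}$ by at most $t\delta$. Hence

$$\sum_i\beta_ix_i^l\,\omega(x_i^m/x_i^l)\lesssim H\Big(\sum_{j<m}t_j\delta_j\Big)^2\le HNt_*\sum_{j<m}4\gamma_j\lesssim\frac{M_m}{C_1}.$$

For large $C_1$, some $i$ therefore satisfies $\omega(x_i^l/x_i^m)\ge M_m/(2r)>3H$. Since $\omega\le3H$ on $[\xi^3,1]$ and $\omega(s)\le s$ for $s\ge1$,

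$$x_i^l/x_i^m\ge M_m/(2r)>2.\tag{15}$$

This coordinate is not steady on $x^0,\dots,x^N$. By Lemma 4.2, (15) also gives $\ln M_m\lesssim H$.

The interval $[1,N]$ contains at least $C_1HN'/2$ disjoint blocks of $N'$ steps. On one of them, from $m_1$ to $m_2=m_1+N'$, the sequence $\ln M_m+\tau m$ increases by $O(1/(C_1N'))$. Put $M=M_{m_1}$, and choose $l$ and $i$ as in (15) for $m=m_1$. Summing (14) over the block gives

$$\sum_{m_1\le m<m_2}x_i^lE_i^m\le M_{m_2}-M+2\tau N'M\lesssim\frac{M}{C_1N'}.$$

As long as $x_i^m\le2x_i^{m_1}$, the inequality $(\rho-1)^2/\rho\ge\ln^2\rho$ and (15) give

$$x_i^lE_i^m\ge\frac M{4r}\ln^2\rho_i^m .$$

By the Cauchy–Schwarz inequality, the sum of $|\ln\rho_i^m|$ over these steps is $O(C_1^{-1/2})$, which is at most $\ln2$ for large $C_1$. By induction on $m$, the condition $x_i^m\le2x_i^{m_1}$ holds throughout the block, and coordinate $i$ is steady there. Coordinates that were already steady remain so. □

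## 5 Complexity estimates

**Theorem 5.1** *There are absolute constants $c>0$ and $K$ with the following property. Let $\Omega$ be non-polyhedral, let $T\ge2$, and consider problem* (1), (4)*. Suppose that $\beta_*\le\beta<(1+\theta)\beta\le T\beta_*$. If $r\ge3$, every sequence of steps* (2) *from a $\beta$-centered point to a $(1+\theta)\beta$-centered point has at least*

$$c\,\frac{r\theta^2}{1+\theta}-1$$

*steps. If $r=2$, the same holds for a suitable $\beta$-centered starting point.*

*Proof.* By decreasing $c$, we may assume that $\Phi$ exceeds a large absolute constant. We use the notation of Section 3 for the new parameter, so that $b=(1+\theta)\beta R$.

Let $(y_0,z_0)$ be the starting point, and put $\hat Z=\sqrt{\beta R}\,z_0$. By Proposition 3.2, $\hat Z\gtrsim\sqrt r$. Define $L$ by $2L=Z_0-Z_*$, where $Z_0=\sqrt{1+\theta}\,\hat Z$. Then

$$2L\ge(\sqrt{1+\theta}-1)\hat Z-\frac12\ge\frac{\theta\hat Z}{2\sqrt{1+\theta}}-\frac12 .$$

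Thus $L\ge1$ and $L^2\gtrsim\Phi$.

The final point has $Z\le Z_*+1/2$. Follow the polygonal path through the iterates until it first meets $Z=Z_*+L$ or $y=\Lambda^{-3/4}$, and shorten the last step so that it ends there.

Consider a retained step that starts with $Z-Z_*\in[L,2L]$. By Proposition 3.1 and (6),

$$G=2(Z-Z_*)(1+Z_*/Z)+O(\kappa Z)\asymp L,\qquad h\asymp1+1/D.$$

So $Z$ does not increase, and by induction these estimates hold at every retained step. By (8),

$$\sigma:=\frac{Z-Z^+}{L}\asymp\frac{tD}{1+D}.$$

Since $d$ is quadratic,

$$D^+=D+tbq-bt^2(p_y^2+p_z^2)\le D+tbq-\sigma^2L^2.$$

If $D\le16$, Proposition 3.1 and (7) give $tbq\le2tD\lesssim\sigma$. If $D>16$, they give

$$tbq\le-\frac{tD^2}{8(1+D/R)},\qquad\text{where }t\asymp\sigma.$$

Hence (10) holds with an absolute constant $A\ge1$ that does not depend on $K$.

Along the retained path $\sum\sigma_j\le1$, so $D\le D_0+A$. Also $0<z\le z_0$. At its endpoint, therefore,

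$$y-y^2=d+z^2\le y_0+A/b\le(9r+A)/\Lambda.$$

For large $K$ this excludes $y=\Lambda^{-3/4}$. Thus the endpoint has $Z=Z_*+L$, and $\sum\sigma_j=1$.

Finally, $D_0\le9rT$. If $K\ge6A$, then

$$\ln(1+D_0)\le3\ln(rT)=\frac{3R}{4K}\le\frac R{8A}.$$

By Lemma 3.1, the number of steps is at least $L^2/(65^2A^3)\gtrsim\Phi$. □

**Theorem 5.2** *Let $\Omega$ be non-polyhedral with $r\ge3$. Suppose that $\Phi\ge2/c$, $0<\beta_0\le1$ and $0<\epsilon\le\min\{\beta_0,(r(2+\theta))^{-8K}\}$. Then there is a problem* (1) *on which the algorithm, with any step lengths, makes at least*

$$c'\,\frac{\ln(4r/(\epsilon\beta_0))}{\ln(1+\theta)}\cdot\frac{r\theta^2}{1+\theta}$$

*Newton steps. Here $c'>0$ is an absolute constant.*

*Proof.* Use (4) with $rT=\epsilon^{-1/(2K)}$, so that $\Lambda=\epsilon^{-1/2}$. Then $T\ge\max\{r,(2+\theta)^4\}$ and $\beta_0\le\beta_*<T\beta_*<1/\epsilon$. The number of outer iterations with both parameters in $[\beta_*,T\beta_*]$ is at least

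$$\frac{\ln T}{\ln(1+\theta)}-2\ge\frac{\ln T}{2\ln(1+\theta)}.$$

Each takes at least $c\Phi/2$ steps by Theorem 5.1. It remains to note that $\ln T\ge\ln(1/\epsilon)/(4K)$ and $\ln(4r/(\epsilon\beta_0))\le3\ln(1/\epsilon)$. □

By (3), this matches [7, Theorem 5.3] up to an absolute factor. Proposition 3.2 shows that none of the centered points counted in the proof is already $\epsilon$-optimal.

*Remark 5.1* The example can be put in the form used in the experiments of [7]: real symmetric matrices of unit trace, with the analytic center as starting point. For $r\ge4$, take $k=r-3$ and impose only the three constraints

$$X_{11}+X_{22}=1,\qquad\sum_{i=3}^{r-1}X_{ii}=k\eta X_{12},\qquad\operatorname{Tr}X=1+k\eta.$$

The problem is invariant under conjugation by $\operatorname{diag}(I_2,O,\pm1)$ with $O$ orthogonal. Hence so are the analytic center and all later iterates. They lie in the plane (4), with the last eigenvalue replaced by $k\eta(1-z)$.

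The bound on $e$ in (6) remains true. The bounds on $\psi$ remain true for $y\le\Lambda^{-3/4}$, which is the only region where they are used. Thus the lower bounds hold for this run. Normalizing the trace to one only rescales $\beta$ by $1+k\eta$.

**Theorem 5.3** *Let $\Omega=\mathbb R^r_{++}$. For every problem* (1)*, all $\beta,\theta>0$ and every $\beta$-centered starting point, an outer iteration with exact line search takes at most*

$$C_r\,(\ln(2+\theta))^{2^{r+2}}$$

*steps, where $C_r$ depends only on $r$.*

*Proof.* We use the notation of Section 4, and call a step *long* if $t>t_*$. By Lemma 4.2 the iterates lie in $[\xi^2,\Gamma]^r$. Cover this set by $O(H^r)$ boxes, in each of which every coordinate varies by a factor of at most two.

If $x$ and $x'$ lie in one box, the Hessian between them is at least $\nabla^2F(x)/4$. Hence

$$F(x)-F(x')\le\delta(x)\|x'-x\|_x-\tfrac18\|x'-x\|_x^2\le2\delta(x)^2.$$

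Consider the long steps that start in a fixed box, and let $x'$ be the starting point of the last one. By Lemma 4.1(i), each earlier one decreases $F(x)-F(x')$ by at least the fraction $t_*/8$. At the start of each earlier one, this difference lies in $[1/22,\Delta]$ by Proposition 2.1. So $O(H/t_*)$ long steps start in the box.

By Proposition 4.1, the total number of steps is

$$O(nH^{r+1}/t_*)=O(n^3H^{r+2})=O(H^{3\cdot2^r+r-1}).$$

Since $H\lesssim\ln(2+\theta)$ and $3\cdot2^r+r-1\le2^{r+2}$, the result follows. □

Combining (3) with Theorem 5.1 for $T=2+\theta$ and Theorem 5.3, we obtain the classification.

**Corollary 5.1** *Fix a symmetric cone $\Omega$. The worst-case number of steps in one outer iteration for* (1)*, with exact line search, is of order $\theta$ as $\theta\to\infty$ if $\Omega$ is non-polyhedral. If $\Omega$ is polyhedral, it is at most polylogarithmic in $\theta$.*

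## 6 Concluding remarks

For quantum entropy, no line search improves the long-step estimates of [7] by more than a constant factor. A better worst-case bound for a given $\theta$ requires a different search direction or additional assumptions on the data. The cost in our example is moderate, with $\|C\|=O(\ln(rT))$. The constants in the lower bounds are small and we have not optimized them, so the results do not conflict with the low iteration counts observed on random instances.

The bound for classical entropy improves on (3) only when $\theta$ is large compared with a function of $r$. We do not know the best power of $\ln(2+\theta)$ in it. We also do not know whether it extends to every objective on the orthant that is compatible with the barrier.
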